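\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,booktabs}
\usepackage[hidelinks]{hyperref}

\title{Certifying Black-Box Floating-Point Matrix Multiplication\\ with a Number of Calls Logarithmic in the Exponent Span}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\FF}{\mathbb F}
\let\eps\epsilon
\DeclareMathOperator\fl{fl}
\DeclareMathOperator\gemm{GEMM}
\DeclareMathOperator\round{round}
\DeclareMathOperator\sign{sign}
\DeclarePairedDelimiter\floor\lfloor\rfloor
\DeclarePairedDelimiter\ceil\lceil\rceil
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
A matrix multiplication (GEMM) routine can pass an accuracy test suite and still violate the componentwise error bound on a user's input. We show how to certify that bound on the input itself, with high probability, without trusting the routine. The certifier calls the routine on further matrices of the same shape and format. It does quadratic work per call, and nearly linear work for each entry the routine gets wrong. For $M$ mantissa bits, inner dimension at most $2^{M/3}$, and exponent span capacity $E$, it makes $O(\log(2+E/M))$ calls, whereas certification by fixed-point products needs a number linear in $E/M$. If the dimensions and the inverse failure probability are at most $2^{O(\sqrt M)}$, then $O(1+\log(2+E)/\log M)$ calls suffice. We prove a matching lower bound for checkers that form their queries entry by entry, when the exponent span is at most polynomial in the inner dimension. Overflow and underflow are excluded. The constants are large, and we claim no practical saving in double precision.
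\end{abstract}

\section{Introduction}\label{sec:intro}

A call to a vendor's general matrix multiplication (GEMM) may now run in native floating point, in a fixed-point emulation such as Ozaki-II~\cite{ozaki2012,ozaki2}, or in either one depending on the data. Brower, Caday, and Gunnels~\cite{bcg} prove that emulation keeps the classical componentwise error bound when the fixed-point width is increased by the \emph{exponent span capacity} (ESC) of the input~\cite{schwarz}. They then show that their software passes Test~2c of ``Grading the BLAS''~\cite{demmel}. The proof covers an algorithm, and the test covers the inputs tested. Neither tells the user of a closed library that a particular result is accurate. Demmel et al.~\cite[Section~2]{demmel} explain that their tests cannot provably prevent \emph{gaming}: a routine may recognize the test matrices, switch algorithms with the dimensions, or fail at random.

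This raises the question of certifying the bound on the actual input, with only quadratic trusted work. Over a finite field, Freivalds' test~\cite{freivalds} does so. In floating point the test adds together output entries of very different sizes, and the legitimate rounding error of a large entry hides any error in a small one. One remedy is to use the routine to carry out a fixed-point emulation and to apply Freivalds' test to each residue product. The number of calls then grows linearly with the ESC, and so, in the worst case, exponentially with the number of exponent bits.

In this paper we reduce that dependence from linear to logarithmic. The routine is asked for the leading terms of every dot product at a sequence of coarser and coarser exponent binnings. Random checks tie each binning to the next, and at the coarsest one Freivalds' test applies. The guarantee holds against every routine, including one written to defeat it, and the positions at which the routine misled the certifier are found and repaired. We also prove that the resulting number of calls is optimal, in a natural range of parameters, among checkers that form their queries entry by entry. To our knowledge, this is the first checker for the componentwise bound whose call count, and whose trusted work per matrix entry, are polynomial in the bit length of a floating-point number.

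\section{Certified Accuracy}\label{sec:results}

This section states the upper and lower bounds. The algorithms follow in Section~\ref{sec:algorithms}, and the proofs are gathered in Section~\ref{sec:proofs}.

\subsection{Definitions}

\paragraph{Floating-Point Numbers}
Let $F$ be the binary floating-point numbers with $M$ mantissa bits. Write $\eps=2^{-M}$, let $\fl$ denote rounding to nearest, and put $e(a)=\floor{\log_2\abs a}$ for $a\ne0$. As in~\cite{bcg}, we exclude overflow and underflow. The inputs are $A\in F^{m\times k}$ and $B\in F^{k\times n}$, with rows $a_i$ and columns $b_j$, respectively. Absolute values and inequalities of matrices are entrywise.

\paragraph{Routines}
A \emph{routine} answers each query $(X,Y)\in F^{m\times k}\times F^{k\times n}$ with an $m\times n$ matrix $G=\gemm(X,Y)$. It may know $A$, $B$, and our algorithms, remember earlier queries, use randomness, and take unlimited time. It cannot foresee random choices that we have not yet made. An entry of an answer meets \emph{Criterion~1} of~\cite{bcg} if
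\begin{equation}\label{e:criterion}
\abs{G_{ij}-(XY)_{ij}}\le k\eps\,(\abs X\abs Y)_{ij}.
\end{equation}
Otherwise it is a \emph{violation} at position $(i,j)$. Classical floating-point GEMM produces no violations~\cite{jr}.

\paragraph{Exponent Span}
The \emph{loss} of a nonzero entry $A_{il}$ is $e(\norm{a_i}_\infty)-e(A_{il})$, and that of a nonzero $B_{lj}$ is $e(\norm{b_j}_\infty)-e(B_{lj})$. The \emph{span} $S$ is the largest loss. The $\infty$-exponent span capacity of~\cite{bcg} is
\[
E=\max_{i,j}\ \log_2\frac{\norm{a_i}_\infty\norm{b_j}_\infty}{\max_l\abs{A_{il}B_{lj}}}.
\]
Here the maximum is over positions with a nonzero denominator, and $E=0$ if there are none.

\paragraph{Standing Assumptions}
Let $\delta$ be the permitted failure probability. For the upper bounds we assume
\begin{equation}\label{e:assume}
M\ge12,\qquad k\le2^{M/3},\qquad m,n\le2^M,\qquad 2^{-M}\le\delta\le\tfrac12,
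\end{equation}
and that $\abs{e(a)}<2^M$ for every nonzero input entry $a$. In double precision this allows $k$ up to about $2\times10^5$. Set
\begin{equation}\label{e:params}
\lambda=\ceil*{\log_2\frac{16M^3mnk}{\delta}}\le5M,\qquad R=\max\bigl(2,\floor{M/\lambda}\bigr).
\end{equation}
\emph{Trusted work} is everything done outside the routine. We count it in units of $M^2$ bit operations, the cost of a schoolbook product of two mantissas. We do not count the generation of at most $2M$ random primes of $O(M)$ bits, which takes expected time polynomial in $M$. All implied constants are absolute.

\subsection{Upper Bounds}

\begin{theorem}\label{t:main}
Under the standing assumptions, run Algorithm~\ref{alg:product} with any routine. Let $V$ be the total number of violations in the routine's answers. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] The algorithm returns matrices $Z$ and $Z^+$, with mantissas of $O(M)$ bits, such that
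\[
\abs{Z-AB}\le\eps^2\abs A\abs B,\qquad (1-\eps^2)\abs A\abs B\le Z^+\le\abs A\abs B.
\]
\item[(b)] The number of calls to the routine is
\begin{equation}\label{e:calls}
T=O\left(1+\frac{\log(2+E/M)}{\log(2+M/\lambda)}\right).
\end{equation}
\item[(c)] The trusted work is $O\bigl(T(mk+kn+mn)+Vk\log(2m)\bigr)$.
\end{enumerate}
If $V=0$, these statements hold with certainty. In every execution, the algorithm rejects a position only if some answer has a violation there, and the nonzero entries of all queries lie in $[2^{-S/3},2^M]$.
\end{theorem}

The algorithm is not told $E$. Its queries use about a third of the exponent span of the input, so they do not rely on a wider format. The matrix $\fl(Z)$ is a certified product. The pair $Z,Z^+$ also grades any proposed result, in particular the routine's own answer to $(A,B)$.

\begin{corollary}\label{c:grade}
Under the standing assumptions, let $\hat C\in F^{m\times n}$ and let $0\le\gamma\le2^M$ be an integer. With the resources of Theorem~\ref{t:main} and probability at least $1-\delta$, one can accept every position at which $\abs{\hat C-AB}\le\gamma\eps\abs A\abs B$ and flag every position at which $\abs{\hat C-AB}>(\gamma+1)\eps\abs A\abs B$.
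\end{corollary}

Taking $\gamma=k$ checks Criterion~1 to within one unit of $\eps\abs A\abs B$. The componentwise residual bounds for triangular solves, LU, and Cholesky have the same form. For example, to grade an LU factorization, take $A$ and $B$ to be the computed factors and $\hat C$ to be the matrix that was factored.

The method also applies to a problem with no rounding in it.

\begin{corollary}\label{c:minplus}
Consider a program that takes $n\times n$ matrices $\alpha,\beta$ over $\{0,\dots,U\}\cup\{\infty\}$, where $n\ge2$ and $U\ge1$. It claims to return each $\min_l(\alpha_{il}+\beta_{lj})$ and, where this is finite, the number of minimizers. There is a checker that makes $O(\log^3(nU))$ calls to the program, does $n^2\log^{O(1)}(nU)$ other work, and with probability at least $1-1/n$ either returns the correct result or correctly reports that the program is faulty.
\end{corollary}

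\subsection{Lower Bounds}

A checker that makes no calls at all must be able to detect triangles. Let $A_0,B_0,H$ be the $n\times n$ adjacency matrices of a tripartite graph, let $\bar H$ be the 0/1 complement of $H$, and put
\[
A=\begin{bmatrix}A_0&I\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\2^M\bar H\end{bmatrix},\qquad \hat C=2^M\bar H.
\]
If there is no triangle, $\hat C$ meets Criterion~1 everywhere. If there is one, some entry has relative error~1. We know of no near-quadratic algorithm for detecting triangles.

For an unconditional bound we restrict how the queries are formed. Call an input \emph{normalized of span $S$} if it is nonnegative, every row of $A$ and column of $B$ has largest entry 1, and every nonzero entry is at least $2^{-S}$.

\paragraph{Entrywise Checkers}
An \emph{entrywise checker with $T$ products} draws a random seed independently of the input. The seed determines $T$ pairs of functions $\varphi_r,\psi_r$, arbitrary except that they send 0 to 0. They are applied to each entry, giving the products $\varphi_r(A)\psi_r(B)$. Each product is of one of two kinds.
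\begin{itemize}
\item \emph{Untrusted}: the functions take values in $F$, and the routine supplies the result. These queries are made in order of $r$.
\item \emph{Trusted}: the functions take integer values, and the checker is given the correct result modulo an integer $q_r\le2^{6M}$ determined by the seed. This models a fixed-point product verified by Freivalds' test.
\end{itemize}
At each position the checker outputs a number or ``reject'', as an arbitrary function of the seed and the $T$ results. It is \emph{reliable} if the following hold for every normalized input of span $S$ and every position.
\begin{enumerate}
\item[(R1)] With any routine that produces no violations, the output is within 10\% of $(AB)_{ij}$ with probability at least $0.9$.
\item[(R2)] With any routine, the output is a number not within 10\% of $(AB)_{ij}$ with probability at most $0.1$.
\end{enumerate}

\begin{theorem}\label{t:lower}
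Let $M\ge12$, $m\ge2$, $k\le2^M$, and $N=\min(\floor{S/3},\floor{(k-1)/2})\ge2$. Every reliable entrywise checker uses $T=\Omega(\log N/\log M)$ products. If all its products are trusted, then $T\ge N/(20M)$.
\end{theorem}

\subsection{Summary}

The core of our certifier is an entrywise checker (Section~\ref{s:product}). Table~\ref{t:summary} gives the bounds in a range where they match. Untrusted floating-point products are far more useful for certification than trusted fixed-point ones.

\begin{table}[tb]
\centering\small
\caption{Products needed by a reliable entrywise checker, under the standing assumptions, when $\lambda=O(\sqrt M)$ and $M\le S\le k$. The second row also holds for $M\le S\le k^c$, with constants depending on $c$.}\label{t:summary}
\medskip
\begin{tabular}{@{}ll@{}}\toprule
Products available & Number needed\\\midrule
Trusted fixed-point only & $\Omega(S/M)$\\
Trusted fixed-point and untrusted floating-point & $\Theta(\log S/\log M)$\\\bottomrule
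\end{tabular}
\end{table}

The IEEE~754 binary interchange formats have $O(\log M)$ exponent bits~\cite{ieee}. Along that family of formats, with $\lambda=O(\sqrt M)$, the bound~\eqref{e:calls} is therefore a constant. These are statements about growth. With the constants as written, a run in double precision makes more than $10^4$ calls, and we do not propose it as an implementation for that format.

\section{Certification Algorithms}\label{sec:algorithms}

The algorithms work with \emph{binned} matrices. Each entry of the left matrix has a \emph{bin} $\alpha_{il}\in\{0,\dots,2^M-1\}\cup\{\infty\}$ and a nonnegative integer \emph{payload} $f_{il}$. Those of the right matrix are $\beta_{lj}$ and $g_{lj}$. Bin $\infty$ marks an absent entry, whose payload is 0. Define
\begin{equation}\label{e:poly}
P_{ij}(z)=\sum_l f_{il}\,g_{lj}\,z^{\alpha_{il}+\beta_{lj}},\qquad \mu_{ij}=\min_l(\alpha_{il}+\beta_{lj}),
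\end{equation}
where the sum omits terms with an infinite bin. The \emph{head} at $(i,j)$ consists of $\mu_{ij}$ and the coefficients of $P_{ij}$ in degrees $\mu_{ij}$, $\mu_{ij}+1$, and $\mu_{ij}+2$. If $\mu_{ij}=\infty$, the head has no coefficients. We drop the subscript $ij$ when the position is fixed.

\subsection{Reading the Heads}

The binned ESC algorithm of~\cite{bcg} spaces its bins far apart and reads the leading bin from the exponent of a floating-point product. Algorithm~\ref{alg:read} starts the same way. It then reads the coefficients as well, by splitting the payloads into short digits and separating the bins modulo~3.

\begin{algorithm}[t]
\caption{\texttt{read\_heads}$(\alpha,\beta,f,g,b)$}\label{alg:read}
\begin{algorithmic}[1]
\REQUIRE payloads below $2^b$; $d=\floor{M/6}-1$; the convention $2^{-\infty}=0$
\ENSURE a proposed head $(\hat\mu,\hat c)$ at each position not rejected
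\STATE $G\gets\gemm\bigl((2^{-M\alpha_{il}}),(2^{-M\beta_{lj}})\bigr)$
\STATE $\hat\mu_{ij}\gets\infty$ if $G_{ij}=0$, else the integer with $\frac12\le2^{M\hat\mu_{ij}}G_{ij}<2^{M-1}$
\STATE write $f=\sum_uf^{[u]}2^{du}$ and $g=\sum_vg^{[v]}2^{dv}$ with digits in $[0,2^d)$; set all $\hat c\gets0$
\FOR{$0\le u,v<\ceil{b/d}$ and $r,r'\in\{0,1,2\}$}
\STATE $X_{il}\gets f^{[u]}_{il}2^{-M\alpha_{il}}$ if $\alpha_{il}$ is finite and $\alpha_{il}\equiv r\pmod3$, else $0$
\STATE $Y_{lj}\gets g^{[v]}_{lj}2^{-M\beta_{lj}}$ if $\beta_{lj}$ is finite and $\beta_{lj}\equiv r'\pmod3$, else $0$
\STATE $G\gets\gemm(X,Y)$
\STATE where $\hat\mu_{ij}$ is finite, take $\nu\in[\hat\mu_{ij},\hat\mu_{ij}+2]$ with $\nu\equiv r+r'\pmod 3$, and add $2^{d(u+v)}\round(2^{M\nu}G_{ij})$ to $\hat c_{ij,\nu}$
\ENDFOR
\RETURN $(\hat\mu,\hat c)$
\end{algorithmic}
\end{algorithm}

A position is \emph{rejected} at once if an answer there is negative or not finite, if a finite $\hat\mu$ lies outside $[0,2^{M+1}]$, or if some $\hat c_\nu$ would reach $k2^{2b}$. Rejected positions are skipped in later steps.

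\begin{proposition}\label{p:read}
For $b=O(M)$, Algorithm~\ref{alg:read} makes $O(1)$ calls and does $O(mk+kn+mn)$ trusted work. At every position where its calls have no violation, it does not reject, and it returns the correct head.
\end{proposition}

\subsection{Certifying the Heads}

A proposed head makes the \emph{claim}
\begin{equation}\label{e:claim}
P(z)\equiv\Pi(z)\pmod{z^\theta},\qquad \Pi(z)=\sum_\nu\hat c_\nu z^\nu,\quad\theta=\hat\mu+3.
\end{equation}
When $\hat\mu=\infty$ we take $\Pi=0$ and read the congruence as an equality. The claim includes the statement that $P$ has no term below degree $\hat\mu$. This is what prevents a routine from hiding a dominant product.

To check the claim, we merge $R$ consecutive bins into one. Write $\alpha=R\alpha'+\bar\alpha$ and $\beta=R\beta'+\bar\beta$ with remainders in $[0,R)$. An infinite bin stays infinite and is given remainder 0. Put
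\begin{equation}\label{e:Q}
Q_{ij}(z,s)=\sum_lf_{il}\,g_{lj}\,s^{\bar\alpha_{il}+\bar\beta_{lj}}\,z^{\alpha'_{il}+\beta'_{lj}},\qquad\text{so that}\qquad P_{ij}(z)=Q_{ij}(z^R,z).
\end{equation}
The three leading coefficients of $Q$ in $z$ are polynomials in $s$ of degree at most $2R-2$. Algorithm~\ref{alg:read} obtains them all at once if $s$ is replaced by a large power of two. We compare them with the current claim, and only afterwards set $s$ to a random value modulo a prime. The result is a new claim of the form~\eqref{e:claim}, with bins $\alpha',\beta'$ and payloads $f_{il}s^{\bar\alpha_{il}}$, $g_{lj}s^{\bar\beta_{lj}}$. When a single bin remains, the claims assert the value of an ordinary matrix product over the prime field $\FF_q$. Algorithm~\ref{alg:certify} gives the details.

\begin{algorithm}[t]
\caption{\texttt{certify\_heads}$(\alpha,\beta,f,g,L)$}\label{alg:certify}
\begin{algorithmic}[1]
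\REQUIRE $1\le L\le2M$; finite bins below $R^L$, with payloads in $[1,2^{5M})$; $h=3\lambda+2$
\STATE $(\hat\mu,\hat c)\gets\texttt{read\_heads}(\alpha,\beta,f,g,5M)$; reject where $\hat\mu$ is finite and $\hat c_{\hat\mu}=0$\label{l:first}
\STATE draw a uniformly random prime $q\in(2^\lambda,2^{\lambda+1})$\label{l:prime}
\STATE form $\theta$ and $\Pi$ by~\eqref{e:claim}; reduce $\Pi,f,g$ modulo $q$, with representatives in $[0,q)$
\FOR{$L$ rounds}
\STATE split $\alpha=R\alpha'+\bar\alpha$ and $\beta=R\beta'+\bar\beta$
\STATE $(\hat\mu',\hat c')\gets\texttt{read\_heads}\bigl(\alpha',\beta',(f_{il}2^{h\bar\alpha_{il}}),(g_{lj}2^{h\bar\beta_{lj}}),hR\bigr)$; \ $\theta'\gets\hat\mu'+3$
\STATE $\hat Q(z,s)\gets\sum_\nu\sum_{u=0}^{2R-2}(\text{digit $u$ of $\hat c'_\nu$ in base $2^h$})\,s^uz^\nu\in\FF_q[z,s]$
\STATE reject unless $R\theta'\ge\theta$ and $\hat Q(z^R,z)\equiv\Pi(z)\pmod{z^\theta}$\label{l:test}
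\STATE draw one uniformly random $s_0\in\FF_q$, shared by all positions\label{l:draw}
\STATE $\Pi\gets\hat Q(z,s_0)$; \ $f_{il}\gets f_{il}s_0^{\bar\alpha_{il}}\bmod q$; \ $g_{lj}\gets g_{lj}s_0^{\bar\beta_{lj}}\bmod q$; \ $(\alpha,\beta,\theta)\gets(\alpha',\beta',\theta')$
\ENDFOR
\STATE reject where $\Pi$ is not constant; \ $D_{ij}\gets0$ at rejected positions and $D_{ij}\gets\Pi_{ij}$ elsewhere\label{l:const}
\STATE reject the positions at which Proposition~\ref{p:locate} finds that $D$ differs from the matrix product $fg$ over $\FF_q$\label{l:locate}
\STATE at rejected positions, compute the head of the original input directly from~\eqref{e:poly}\label{l:repair}
\RETURN these heads, and the heads from line~\ref{l:first} at all other positions
\end{algorithmic}
\end{algorithm}

Line~\ref{l:locate} uses a form of Freivalds' test that finds the wrong entries. Results of this kind are known~\cite{gasieniec}; we include a short proof of the version we need.

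\begin{proposition}\label{p:locate}
Let $f\in\FF_q^{m\times k}$ and $g\in\FF_q^{k\times n}$, and let $D$ differ from $fg$ in $t$ positions. With $O(mk+kn+mn+tk\log(2m))$ field operations one can list a subset of these positions that, with probability at least $1-2mn/q$, contains all of them.
\end{proposition}

\begin{proposition}\label{p:certify}
With any routine, Algorithm~\ref{alg:certify} returns the correct head at every position, except with probability at most $6M^2mn2^{-\lambda}$. A position with no violation is never rejected and always receives the correct head. The algorithm makes $O(L)$ calls. If these contain $V$ violations, it does $O(L(mk+kn+mn)+Vk\log(2m))$ trusted work.
\end{proposition}

\subsection{From Heads to Products}\label{s:product}

We use bins of $3M$ binades. For a nonzero $A_{il}$, let $\alpha_{il}$ be its loss divided by $3M$ and rounded down. Let $\sigma_i=2^{e(\norm{a_i}_\infty)-4M+1}$, and define $f_{il}$ by
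\begin{equation}\label{e:encode}
\abs{A_{il}}=\sigma_i\,f_{il}\,2^{-3M\alpha_{il}}.
\end{equation}
Then $f_{il}$ is the integer mantissa of $A_{il}$, which lies in $[2^{M-1},2^M)$, shifted left by between 1 and $3M$ places. Hence $f_{il}$ is an integer in $[2^M,2^{4M})$. Zero entries get bin $\infty$, and a zero row gets $\sigma_i=1$. Define $\beta_{lj}$, $g_{lj}$, and column scales $\tau_j$ from $B$ in the same way.

Algorithm~\ref{alg:certify} needs positive payloads. We therefore put $f^*_{il}=(2+\sign A_{il})f_{il}$ and $g^*_{lj}=(2+\sign B_{lj})g_{lj}$, so that the signed payloads are $f^*-2f$ and $g^*-2g$. Since $E$ is unknown, Algorithm~\ref{alg:product} collects all very small entries in a final bin, as the binned ESC does. It doubles $L$ until that bin no longer affects any head.

\begin{algorithm}[t]
\caption{Certified product of $A$ and $B$}\label{alg:product}
\begin{algorithmic}[1]
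\STATE form $\alpha,\beta,f,g,f^*,g^*,\sigma,\tau$ as in Section~\ref{s:product}
\FOR{$L=1,2,4,\dots$}
\STATE obtain $\tilde\alpha,\tilde\beta$ from $\alpha,\beta$ by lowering every finite bin above $R^L-1$ to $R^L-1$
\STATE run \texttt{certify\_heads} with bins $\tilde\alpha,\tilde\beta$ and $L$ rounds on each of $(f,g)$, $(f^*,g)$, $(f,g^*)$, $(f^*,g^*)$
\STATE let $\mu$ be the leading bins from the first run, and $c^{(1)},\dots,c^{(4)}$ the coefficients from the four runs
\STATE leave the loop if no bin was lowered, or if every finite $\mu_{ij}$ is at most $R^L-4$
\ENDFOR
\STATE $c\gets4c^{(1)}-2c^{(2)}-2c^{(3)}+c^{(4)}$
\RETURN $Z_{ij}=\sigma_i\tau_j\sum_{\nu=\mu_{ij}}^{\mu_{ij}+2}c_{ij,\nu}2^{-3M\nu}$ and $Z^+_{ij}=\sigma_i\tau_j\sum_{\nu=\mu_{ij}}^{\mu_{ij}+2}c^{(1)}_{ij,\nu}2^{-3M\nu}$, both $0$ where $\mu_{ij}=\infty$
\end{algorithmic}
\end{algorithm}

On normalized inputs of known span $S$, a single run of Algorithm~\ref{alg:certify} suffices, with the least $L\ge1$ such that $R^L>S/(3M)$. Every query entry is then a function of the corresponding input entry and the random choices alone. If line~\ref{l:locate} is replaced by one trusted product and line~\ref{l:repair} by the output ``reject'', we obtain an entrywise checker with $O(1+\log S/\log R)$ products. For $\delta\le0.1$ it is reliable, by Proposition~\ref{p:certify} and the truncation estimate in the proof of Theorem~\ref{t:main}. This is the upper bound in Table~\ref{t:summary}.

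\section{Proofs}\label{sec:proofs}

\subsection{Reading and Locating}

\begin{proof}[Proof of Proposition~\ref{p:read}]
Since $M\ge12$, we have $d\ge M/18$. The number of calls is $1+9\ceil{b/d}^2=O(1)$, and each call needs $O(1)$ operations on $O(M)$-bit numbers per matrix entry.

Fix a position with no violation. The queries are nonnegative, so by~\eqref{e:criterion} and~\eqref{e:assume} each answer there has relative error at most $k\eps\le2^{-2M/3}$. If $\mu=\infty$, every answer is 0 and $\hat\mu=\infty$. Otherwise the exact value in the first call lies in $[2^{-M\mu},k2^{-M\mu}]$. Hence $\frac12\le2^{M\mu}G_{ij}<2k\le2^{M-1}$, and $\hat\mu=\mu$.

Consider the call with indices $u,v,r,r'$. Every bin sum that occurs in it is at least $\mu$ and is congruent to $\nu$ modulo~3. As $\nu\le\mu+2$, each such sum equals $\nu$ or is at least $\nu+3$. Thus
\[
2^{M\nu}(XY)_{ij}=c+\eta,
\]
where the integer $c$ is the sum of the digit products with bin sum $\nu$, and $\eta\ge0$ collects the other terms. All the digit products together sum to less than $k2^{2d}\le2^{2M/3-2}$. Therefore $\eta<2^{2M/3-2}2^{-3M}<\frac14$. The routine's error, multiplied by $2^{M\nu}$, is less than $2^{-2M/3}2^{2M/3-2}=\frac14$. So $\round(2^{M\nu}G_{ij})=c$. Summing over digits and residue classes gives the three coefficients exactly. They are below $k2^{2b}$, so the position is not rejected.
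\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:locate}]
Draw $\rho\in\FF_q^m$ uniformly, and place the row indices at the leaves of a balanced binary tree. For each node $I$, viewed as a set of rows, form the row vectors $\sum_{i\in I}\rho_if_{i,:}$ and $\sum_{i\in I}\rho_iD_{i,:}$. Working upward, this takes $O(mk+mn)$ operations. Any one of the quantities $\sum_{i\in I}\rho_i(D-fg)_{ij}$ can now be evaluated in $O(k)$ operations.

For each column $j$, evaluate this quantity at the root. Continue to both children of every node at which it is nonzero, and list the leaves at which it is nonzero. Only wrong positions are listed, and there are $O(n+t\log(2m))$ evaluations. If $I\times\{j\}$ contains a wrong position, the quantity vanishes with probability $1/q$. There are fewer than $2mn$ pairs $(I,j)$, so a union bound finishes the proof.
\end{proof}

\subsection{Certification}

\begin{proof}[Proof of Proposition~\ref{p:certify}]
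In each round, $P$ and $Q$ denote the polynomials~\eqref{e:poly} and~\eqref{e:Q} over $\FF_q$ for the current bins and payloads. The next round's $P(z)$ is this round's $Q(z,s_0)$. After $L$ rounds every finite bin is 0, so $P_{ij}$ is the constant $(fg)_{ij}$.

\emph{Positions with no violation.} By Proposition~\ref{p:read}, every head read at such a position is correct. The original payloads are positive, so line~\ref{l:first} does not reject.

In a round, each coefficient of~\eqref{e:Q}, computed over the integers from representatives in $[0,q)$, is less than $kq^2<2^h$. Substituting $s=2^h$ thus causes no carries, and $\hat Q\equiv Q\pmod{z^{\theta'}}$. Let $\mu$ and $\mu'$ be the leading bins before and after the merge. They are both infinite or both finite. In the finite case, an index attaining $\mu'$ shows that $\mu\le R\mu'+2(R-1)$, so
\[
\theta=\mu+3\le R\mu'+2R+1\le R(\mu'+3)=R\theta'.
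\]
By induction the current claim is true. Hence $\hat Q(z^R,z)\equiv Q(z^R,z)=P(z)\equiv\Pi(z)\pmod{z^\theta}$. Line~\ref{l:test} passes, and the next claim is true. At the end, $\Pi$ has degree less than $\theta$ and $\theta\ge3$, so $\Pi$ is the constant $(fg)_{ij}$. The position is never rejected.

\emph{Positions with a wrong head.} Fix a position at which line~\ref{l:first} produces a wrong head and does not reject. We first show that its claim is false over the integers. If $\hat\mu$ is finite, a true claim would make $\hat c_{\hat\mu}z^{\hat\mu}$, which is nonzero, the lowest term of $P$. The payloads are positive, so this would force $\hat\mu=\mu$ and make all three coefficients correct. If $\hat\mu=\infty$, a true claim would give $P=0$ and hence $\mu=\infty$.

Some coefficient of $P-\Pi$ in degree less than $\theta$ is therefore a nonzero integer. Its absolute value is below $k2^{10M}\le2^{11M}$, so it has at most $11M/\lambda$ prime factors greater than $2^\lambda$. For $x\ge21$ there are more than $3x/(5\ln x)$ primes in $(x,2x]$~\cite[Corollary~3]{rs}, so line~\ref{l:prime} chooses among more than $2^\lambda/(2\lambda)$ primes. The coefficient was fixed before $q$ was drawn. The claim therefore stays false modulo $q$, except with probability at most $22M2^{-\lambda}$.

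Suppose that a round starts with a false claim and that line~\ref{l:test} passes. Then $\hat Q\not\equiv Q\pmod{z^{\theta'}}$. Otherwise $\hat Q(z^R,z)\equiv P(z)\pmod{z^{R\theta'}}$, and the two conditions of line~\ref{l:test} would make the claim true. So in some degree less than $\theta'$ in $z$, the coefficient of $\hat Q-Q$ is a nonzero polynomial in $s$ of degree at most $2R-2$. This polynomial is fixed before line~\ref{l:draw}, so it vanishes at $s_0$ with conditional probability less than $2R/q$. If it does not vanish, the next claim is false.

If the final claim is false, then either line~\ref{l:const} rejects the position or $D_{ij}\ne(fg)_{ij}$. In the second case line~\ref{l:locate} rejects it, unless Proposition~\ref{p:locate} fails. Every rejected position receives the correct head in line~\ref{l:repair}. By a union bound, the probability of returning any wrong head is at most
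\[
mn\,(22M+2RL+2)\,2^{-\lambda}\le6M^2mn\,2^{-\lambda},
\]
where we used $R\le M$, $L\le2M$, and $M\ge12$.

\emph{Cost.} By~\eqref{e:params}, $hR=O(M)$. Each of the $L+1$ uses of Algorithm~\ref{alg:read} therefore makes $O(1)$ calls. The polynomials at a position are stored as lists of $O(R)$ terms with $O(\lambda)$-bit coefficients and $O(M)$-bit degrees. The powers of $s_0$ are taken from a table of $R$ entries. A round thus costs $O(M^2)$ bit operations per matrix entry. Every rejected position has a violation, and so does every position with $D_{ij}\ne(fg)_{ij}$. Lines~\ref{l:locate} and~\ref{l:repair} together cost $O(mk+kn+mn+Vk\log(2m))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Every loss is less than $2^{M+1}$, so every finite bin is less than $2^M$. No bin is lowered once $L\ge M$. The loop therefore ends with $L<2M$, after at most $\ceil{\log_2M}+1\le M/2$ iterations and at most $2M$ runs of Algorithm~\ref{alg:certify}. The payloads are below $3\cdot2^{4M}<2^{5M}$. Proposition~\ref{p:certify} applies to each run conditionally on all earlier ones. All runs are thus correct, except with probability at most $12M^3mn2^{-\lambda}\le\delta$, and they are certainly correct if $V=0$. Assume that they are correct.

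\emph{Accuracy.} Suppose the loop ends while some bins are lowered. At a position with finite $\mu_{ij}$, any term involving a lowered bin has bin sum at least $R^L-1\ge\mu_{ij}+3$, so it lies outside the head. Lowering does not change which $\mu_{ij}$ are infinite. In all cases, then, the final heads are those of the original bins. By bilinearity and~\eqref{e:encode},
\[
Z_{ij}=\sum_{l:\ \alpha_{il}+\beta_{lj}\le\mu_{ij}+2}A_{il}B_{lj},
\]
and $Z^+_{ij}$ is the same sum of absolute values.

Positions with $\mu_{ij}=\infty$ are exact. At any other position, measure terms in units of $\sigma_i\tau_j2^{-3M\mu_{ij}}$. A term with bin sum $\mu_{ij}$ has magnitude at least $2^{2M}$. An omitted term has magnitude less than $2^{8M}2^{-9M}=2^{-M}$. The omitted magnitudes therefore sum to at most $k2^{-3M}(\abs A\abs B)_{ij}\le\eps^2(\abs A\abs B)_{ij}$. This proves (a).

\emph{Cost.} For the largest nonzero product at a position, the losses of the two factors sum to less than $E+2$. Hence every finite $\mu_{ij}$ is at most $(E+2)/(3M)$, before or after lowering. The loop ends at the latest when $R^L\ge4+(E+2)/(3M)$. Since $L$ doubles, the values of $L$ used sum to $O(1+\log(2+E/M)/\log R)$. Also $2+M/\lambda\le R^3$. Parts (b) and (c), and the statement on rejections, now follow from Proposition~\ref{p:certify}.

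Finally, each nonzero query entry is an integer in $[1,2^d]$ times $2^{-Ma}$ for a bin $a\le S/(3M)$. It therefore lies in $[2^{-S/3},2^M]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:grade}]
Accept a position if $\abs{\hat C_{ij}-Z_{ij}}\le(\gamma+\frac12)\eps Z^+_{ij}$, and flag it otherwise. Put $w=(\abs A\abs B)_{ij}$. By Theorem~\ref{t:main}(a), the right side lies between $(\gamma+\frac12-2\eps)\eps w$ and $(\gamma+\frac12)\eps w$. The left side is at most $(\gamma+\eps)\eps w$ in the first case of the corollary, and exceeds $(\gamma+1-\eps)\eps w$ in the second. These margins allow both sides to be rounded to $2M$ bits before they are compared.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:minplus}]
Take $M=12+3\ceil{\log_2(nU)}$, $\delta=1/n$, and $L=M$, and give every finite entry payload 1. The head then contains the minimum and the number of minimizers.

Replace Algorithm~\ref{alg:read} as follows, keeping its range checks. Obtain $\hat\mu$ with one call to the program. Split the payloads into single bits. For each $u,v,r,r'$, call the program with every entry set to $\infty$ unless its bit is 1 and its bin is in the chosen residue class. In place of $\round(2^{M\nu}G_{ij})$, use the reported count if the reported minimum is $\nu$, and 0 otherwise. With a correct program this gives the correct heads in $O(M^2)$ calls.

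The correctness arguments for Proposition~\ref{p:certify} use no other property of Algorithm~\ref{alg:read}. Run Algorithm~\ref{alg:certify}, and report the program faulty at the first rejection. The total is $O(M^3)$ calls and $n^2M^{O(1)}$ other work.
\end{proof}

\subsection{The Lower Bound}

The idea is to find a window of exponents such that each product either depends only on that window or reveals almost nothing about it. A routine can then lie about the window in products of the first kind and answer the others truthfully.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Clearly $T\ge1$. Put $K=1000TM$ and $J=\floor{\log_KN}$, and suppose for a contradiction that $J\ge30T$. Let $N'=K^J\le N$.

\emph{Step 1: the inputs.} For each \emph{level} $l=1,\dots,N'$, let $v_l=8^{-l}$ and reserve two inner indices at which every column of $B$ is 1. Reserve one more index at which $A$ is 1 and $B$ is 0. Each row of $A$ other than the first holds one copy of every $v_l$, at an index of its level. The first row depends on a starting level $\theta$ and on $\xi\in\{1,2\}^{N'}$. It holds $\xi_l$ copies of $v_l$, at the indices of level $l$, for each $l\ge\theta$. All other entries are 0. This input is normalized of span $S$, and
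\[
(AB)_{11}=\sum_{l\ge\theta}\xi_lv_l\in\bigl[\xi_\theta v_\theta,\ (\xi_\theta+\tfrac27)v_\theta\bigr].
\]
Say that the checker \emph{guesses 1} if its output at $(1,1)$ is a number below $1.6v_\theta$, and \emph{guesses 2} if it is any other number. An output within 10\% guesses $\xi_\theta$.

All routines below return correctly rounded values outside the first row, and these depend only on the seed. Within the first row they return the same value in every column. It suffices to describe that value.

\emph{Step 2: a routine with no violations.} Fix the seed and a product, and put $t_l=\varphi(v_l)\psi(1)$. The exact value in the first row is $\sum_{l\ge\theta}\xi_lt_l$. If the product is untrusted, the routine can read every $t_l$ from the query, using the second row.

For an untrusted product and $1\le a\le N'+1$, let $u(a)=\max_{l\ge a}\abs{t_l}$, with $u(N'+1)=0$. Where $u(a)>0$, set $b(a)=\floor{\log_2u(a)/(M+1)}$. Where $u(a)=0$, let $b(a)$ be two less than the least value so defined, or 0 if there is none. The function $b$ is nonincreasing. Let $t_l^{[a]}$ be $t_l$ truncated toward zero to a multiple of $2^{(M+1)(b(a)-1)}$. The definitions give three facts.
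\begin{enumerate}
\item[(i)] For $l\ge a$, we have $\abs{t_l-t_l^{[a]}}\le\eps u(a)/2$.
\item[(ii)] For $l\ge a$, the number $t_l^{[a]}$ is less than $2^{2M+2}$ grid steps in magnitude.
\item[(iii)] If $b(a')\le b(a)-2$, then $t_l^{[a]}=0$ for all $l\ge a'$.
\end{enumerate}
The \emph{reference routine} returns $\fl\bigl(\sum_{l\ge\theta}\xi_lt_l^{[\theta]}\bigr)$. Let $w=\sum_{l\ge\theta}\xi_l\abs{t_l}\ge u(\theta)$. By (i) the truncations contribute at most $N'\eps w$, and the final rounding contributes at most $\eps w$. Since $N'+1\le k$, this routine produces no violations.

\emph{Step 3: choosing a window.} Start with $I_J=\{1,\dots,N'\}$. Obtain $I_j$ from $I_{j+1}$ by cutting it into $K$ equal intervals and choosing one uniformly. Choose $j\in\{0,\dots,J-1\}$ uniformly, and set $I=I_j$, $I^+=I_{j+1}$, and $\theta=\min I$. Draw $\xi$ uniformly. These choices are independent of the seed, and $\xi$ is independent of $I$ and $I^+$.

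For an untrusted product and an interval $I'$, let $\Delta(I')=b(\min I')-b(1+\max I')$. This is a nonnegative integer, and it is additive over adjacent intervals. Call the product \emph{flat} if $\Delta(I^+)=0$, and \emph{local} if $\Delta(I)\ge2$. By (iii), the reference answer to a local product depends on $\xi$ only through its restriction $\xi_I$.

If the product is neither flat nor local, then $\Delta(I_j)=0<\Delta(I_{j+1})$ or $\Delta(I_j)=1$. The first case occurs for at most one $j$ in the chain. For the second, an interval with $\Delta=1$ has exactly one part with $\Delta=1$, and its other parts have $\Delta=0$. The expected number of $j$ with $\Delta(I_j)=1$ is therefore at most $1+K^{-1}+K^{-2}+\dots\le2$. It follows that every untrusted product is flat or local, except with probability at most $3T/J\le0.1$.

\emph{Step 4: flat and trusted products hide the window.} Condition on the seed and on $I^+$. Let $a_1<\dots<a_K$ be the first levels of the $K$ parts of $I^+$, and let $a_{K+1}=1+\max I^+$. For $1\le p\le K+1$, define a vector $W_p$ with the following coordinates:
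\[
\sum_{l\ge a_p}\xi_lt_l^{[a_1]}\quad\text{for each flat product},\qquad
\sum_{l\ge a_p}\xi_lt_l\bmod q_r\quad\text{for each trusted product}.
\]
For a flat product, $t_l^{[a_1]}=t_l^{[a_p]}$ for every $p$. So if $I$ is the $p$th part, then $W=W_p$ determines the trusted results and the reference answers to the flat products.

By (ii) and $2N'\le2^M$, each coordinate takes at most $2^{6M}$ values. The entropy of $W_1$ thus satisfies $H(W_1)\le6MT$ bits. Now $W_p$ is the sum of $W_{p+1}$ and a function of the restriction of $\xi$ to the $p$th part, and that restriction is independent of $W_{p+1}$. The mutual information between this restriction and $W_p$ is therefore $H(W_p)-H(W_{p+1})$. These differences telescope, so their average over $p$ is at most $6MT/K=0.006$.

Let $\xi'$ be an independent copy of $\xi$. By Pinsker's and Jensen's inequalities, the total variation distance between the laws of $(\xi_I,W)$ and $(\xi'_I,W)$, averaged over $I$, is at most $\sqrt{0.003}<0.06$.

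\emph{Step 5: the cheating routine.} For $\zeta\in\{1,2\}^I$, let $\Psi(\zeta,W)$ be the following list of results. A trusted product returns its coordinate of $W$. A flat product returns its coordinate of $W$, rounded to $F$. Every other product returns $\fl\bigl(\sum_{l\in I}\zeta_lt_l^{[\theta]}\bigr)$.

By Step~3, $\Psi(\xi_I,W)$ is the list obtained with the reference routine, except with probability at most $0.1$. By (R1), the checker guesses $\xi_\theta$ from $\Psi(\xi_I,W)$ with probability at least $0.8$. By Step~4, it guesses $\xi'_\theta$ from $\Psi(\xi'_I,W)$ with probability at least $0.74$. Since $\xi'_\theta=\xi_\theta$ with probability $\frac12$, the checker given $\Psi(\xi'_I,W)$ outputs a number not within 10\% with probability at least $0.24$.

Fix values of $I,I^+,\xi,\xi'$ for which this probability, over the seed alone, is at least $0.24$. They specify an input. They also specify a routine, because each untrusted result in $\Psi(\xi'_I,W)$ can be computed from these values and the current query. The trusted results in that list are the correct ones for this input. This contradicts (R2).

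Hence $J<30T$, and $\log N<(J+1)\log K\le30T\log(1000TM)$. If $T\le M$, this gives $T=\Omega(\log N/\log M)$. If $T>M$, then $T>\log_2N$ already.

\emph{Trusted products only.} Use the inputs of Step~1 with all $N$ levels and a uniformly random $\theta$. Apply Step~4 with $N$ parts of one level each. The average total variation distance is at most $\sqrt{3MT/N}$. The checker guesses $\xi_\theta$ from $W$ with probability at least $0.9$, and it guesses the independent $\xi'_\theta$ with probability at most $0.5$. So $\sqrt{3MT/N}\ge0.4$, and $T\ge N/(20M)$.
\end{proof}

\section{Related Work}\label{sec:related}

Schwarz et al.~\cite{schwarz} introduce the ESC. Brower, Caday, and Gunnels~\cite{bcg} prove Criterion~1 for ESC-based widths, and their binned ESC is the source of the first call in Algorithm~\ref{alg:read} and of the final bin in Algorithm~\ref{alg:product}. Reading a min-plus product from the leading exponent of an ordinary product is classical~\cite{agm}. Splitting operands into digits short enough for a floating-point GEMM to determine their product exactly is the idea behind the Ozaki scheme~\cite{ozaki2012}. Demmel et al.~\cite{demmel} grade a routine on designed test inputs. Our guarantee is of a different kind: it concerns one execution on an arbitrary input, and it makes no assumption about the routine.

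Checking a program by calling it again is due to Blum and Kannan~\cite{bk}. Ar, Blum, Codenotti, and Gemmell~\cite{abcg} extend it to approximate computation over the reals, including matrix multiplication. Checksums and random projections are widely used to detect faults in floating-point GEMM~\cite{ha,lefevre,ji}. We know of no such method that certifies the componentwise bound for arbitrary exponents. G\k{a}sieniec et al.~\cite{gasieniec} correct $t$ wrong entries of an exact $n\times n$ product in $\tilde O(n^2+tn)$ time, and Theorem~\ref{t:main}(c) is a floating-point counterpart.

The random merging step in Algorithm~\ref{alg:certify} is an instance of the sum-check technique of Lund, Fortnow, Karloff, and Nisan~\cite{lfkn}. The identity $P(z)=Q(z^R,z)$ is the one used for folding in the FRI protocol~\cite{fri}, and processing weights a few bits at a time is standard in reductions between weighted triangle problems~\cite{vww}. The point specific to our setting is that a claim about three leading bins reduces to another claim about three leading bins. These are exactly the data that a componentwise accurate GEMM can supply.

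Akmal et al.~\cite{akmal} give Merlin--Arthur protocols that verify all-pairs shortest paths in $\tilde O(n^2)$ time, and general interactive proofs~\cite{gkr} can verify a circuit for GEMM. Both need a prover built for the purpose, whereas ours is the routine being checked. Alman and Vassilevska Williams~\cite{av} compute min-plus products of polynomially bounded integers in truly subcubic time, which is still far above the quadratic work allowed to the certifier.

\section{Conclusion}\label{sec:conclusion}

The ESC measures how many extra bits fixed-point emulation needs in order to reach componentwise accuracy. We have shown that, under the standing assumptions, a number of calls logarithmic in the ESC suffices to certify that accuracy with an untrusted floating-point routine. The trusted work is quadratic per call, together with a repair cost proportional to the number of violations. For entrywise checkers, in the range of Table~\ref{t:summary}, the optimal number of products is $\Theta(\log S/\log M)$.

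Two questions remain. The first is whether the constants can be reduced enough for the method to be useful in double or quadruple precision. The second is whether a checker that adapts its queries to whole rows and columns can beat the bound of Theorem~\ref{t:lower}.

\end{document}
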